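\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Drift and Selgrade's theorem on the Poincar\'e hemisphere}
\author{Claude}
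\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For affine flows on trivial finite dimensional vector bundles with compact chain transitive base, all chain recurrent components on the closed Poincar\'e hemisphere are determined. The central Selgrade component splits exactly at those one dimensional Selgrade bundles of the linear part which have zero in their Morse spectrum and along which the inhomogeneous term has a definite mean sign. The finite parts of the pieces are computed. When nonvoid, they are the chain recurrent components of the affine flow if jumps are measured relative to the size of the state. For the usual metric the same holds if all Selgrade bundles with zero in their Morse spectrum are one dimensional and, under a mild condition on the base flow, for generic continuous coefficients. Applications to affine control systems are given.
\end{abstract}

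\section{Introduction}\label{S1}

An affine flow on a vector bundle $B\times H$ becomes linear when a constant state variable is added, and then Selgrade's theorem applies. Colonius and Santana \cite{CS} showed that, over a compact chain transitive base, exactly one chain recurrent component of the resulting projective flow contains finite points. It is called the central component. In projective space, however, opposite directions at infinity are identified, so a chain may leave towards $+\infty$ and return from $-\infty$. Thus $\dot x=1$ is chain transitive on the projective line, and the two chain control sets $(-\infty,-1]$ and $[1,\infty)$ of $\dot x=ux+1$, $|u|\le1$, are merged. We ask into which pieces the central component breaks when this passage is closed, and whether these pieces give the chain recurrent components of the affine flow. Closing the passage means that projective space is replaced by the closed northern hemisphere of the Poincar\'e sphere.

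For linear flows we refer to Selgrade \cite{Sel}, Salamon and Zehnder \cite{SZ}, and Colonius and Kliemann \cite{CK00,CK14}; cf.\ Patr\~ao and San Martin \cite{PS} for more general fiber bundles and Colonius \cite{Col} for sphere bundles and the Poincar\'e sphere. In the original state space, \cite{CS} determines the chain recurrent set of uniformly hyperbolic affine flows and proves that split affine control systems have a unique chain control set. For linear control systems this set is computed by Colonius, Santana, and Viscovini \cite{CSV}. Nonhyperbolic affine systems may have several control sets; cf.\ \cite{CRS,CSS}. The closest work is Colonius and Santana \cite{CS24}. It shows that one or two chain control sets on the full sphere lie over each projective one, and it obtains results on the closed hemisphere under additional assumptions on the homogeneous part.

The main contributions of this paper are as follows. Call a Selgrade bundle of the linear part \emph{neutral} if its Morse spectrum contains $0$. A one dimensional neutral bundle is a \emph{drift line} if the component of the inhomogeneous term along it has a definite sign on average, the weights being given by the adjoint equation (Definition \ref{D_drift}). Let $s$ be the number of drift lines. Theorem \ref{T_main} shows, with no further assumption, that on the closed hemisphere the central component gives rise to exactly $s+1$ linearly ordered chain recurrent components. Their finite parts $\cN_0,\dots,\cN_s\subset B\times H$ are given by a formula: every nonvoid fiber is the intersection of an affine subspace with at most two closed half-spaces. We also determine which $\cN_k$ are void.

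The nonvoid sets $\cN_k$ are then shown to be the chain recurrent components in $B\times H$ in each of three situations:
\begin{itemize}
\item for every affine flow, if jumps at $x$ of size $\varepsilon(1+\|x\|)$ are allowed (Theorem \ref{T_rel});
\item for the usual metric and generic continuous coefficients, if nonperiodic points are dense and orbit segments are nowhere dense in $B$ (Theorem \ref{T_generic});
\item for the usual metric, if all neutral bundles are one dimensional (Theorem \ref{T_lines}).
\end{itemize}
The last case covers all scalar equations over arbitrary chain transitive base flows. For the usual metric some hypothesis is needed (Example \ref{E_sharp}), and outside these cases we only show that each component lies in one of the $\cN_k$.

Some of the tools have well known models. The drift condition extends to nonisometric line bundles the sign condition on the Margulis invariant by which Goldman, Labourie, and Margulis \cite{GLM} characterize proper affine actions. Its dual form uses the Hahn--Banach argument familiar from the theory of cross sections (Schwartzman \cite{Sch}). The use of the Morse spectrum for moving along rays goes back to \cite{Col}.

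The paper is organized as follows. Section \ref{S2} collects facts on attractors and Selgrade bundles. Section \ref{S3} introduces drift, and Section \ref{S4} determines the chain recurrent components on the hemisphere. Section \ref{S5} treats relative jumps and generic coefficients, and Section \ref{S6} treats one dimensional neutral bundles. Section \ref{S7} applies the results to affine control systems and presents examples.

\section{Preliminaries}\label{S2}

This section fixes notation, recalls results of Conley and Selgrade, and describes the flow at infinity.

\subsection{Chains and attractors}

Consider a flow $(t,p)\mapsto p\cdot t$ on a metric space. An $(\varepsilon,T)$-chain of length $n\ge1$ consists of points $p_0,\dots,p_n$ and times $T_m\ge T$ with $\dist(p_m\cdot T_m,p_{m+1})<\varepsilon$. If all $T_m=T$, we speak of an $\varepsilon$-chain with step $T$. We write $p'\in\Omega(p)$ if there are $(\varepsilon,T)$-chains from $p$ to $p'$ for all $\varepsilon,T>0$. A point $p$ is chain recurrent if $p\in\Omega(p)$. A set is chain transitive if $p'\in\Omega(p)$ for all its points $p,p'$, and the maximal nonvoid sets of this kind are the chain recurrent components. Products carry the maximum metric.

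On a compact space, an attractor is a compact invariant set $\cA$, possibly void, with $\omega(N)=\cA$ for some neighborhood $N$. Its complementary repeller is $\cA^*=\{p\mid\omega(p)\cap\cA=\varnothing\}$. For the following facts see Conley \cite{Con}, \cite[Chapter 8]{CK14}, and Alongi and Nelson \cite{AN}; the last one follows from \cite[Theorem 2.7.18]{AN} by compactness.

\begin{theorem}\label{T_Conley}
Consider a flow on a compact metric space.

(i) For an attractor $\cA$ the set $\cA^*$ is compact and invariant, $\alpha(p)\subset\cA^*$ for $p\notin\cA$, and $\omega(p)\subset\cA$ for $p\notin\cA^*$. Every compact neighborhood $N$ of $\cA$ disjoint from $\cA^*$ satisfies $\omega(N)=\cA$. The intersection of two attractors is an attractor. Attractor-repeller pairs restrict to attractor-repeller pairs on compact invariant sets.

(ii) For an attractor $\cA$ and $T>0$ there is $\varepsilon>0$ such that no $\varepsilon$-chain with step $T$ leads from the $\varepsilon$-neighborhood of $\cA$ to that of $\cA^*$.

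(iii) The chain recurrent set is the intersection of all sets $\cA\cup\cA^*$. For a chain recurrent point $p$, the set $\Omega(p)$ is the intersection of the attractors containing $p$.

(iv) The chain recurrent components are the connected components of the chain recurrent set. Given such a component and $\varepsilon,T>0$, there is $n_0$ such that any two of its points are joined within it by an $\varepsilon$-chain with step $T$ and length at most $n_0$.
\end{theorem}

If $N$ is compact and $N\cdot T\subset\operatorname{int}N$ for one $T>0$, then $\cA=\bigcap_{m\ge0}N\cdot mT$ is an attractor, and $\cA^*=\{p\mid p\cdot mT\notin N\text{ for all }m\ge0\}$. Note here that $\cA$ is invariant under the flow: for small $|t|$ the set $\cA\cdot t$ lies in $N$ and is invariant under the time-$T$ map, hence it lies in $\cA$.

\subsection{Affine flows and Selgrade bundles}

Throughout, $\theta$ is a chain transitive flow on a compact metric space $B$, so $B$ is connected, and $H$ is a real Hilbert space of finite dimension $d\ge1$. As in \cite{CS}, an affine flow is a continuous flow $\Psi_t(b,x)=(\theta_tb,\psi(t,b,x))$ on $B\times H$ with
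\[
\psi(t,b,x)=\varphi(t,b)x+\beta(t,b),\qquad
\beta(t,b)=\int_0^t\varphi(t-\tau,\theta_\tau b)f(b)(\tau)\,d\tau .
\]
Here $\Phi_t(b,x)=(\theta_tb,\varphi(t,b)x)$ is a linear flow, and $f(b)\in L^\infty(\R,H)$ satisfies $f(\theta_tb)=f(b)(t+\cdot)$. The lift of $\Psi$ is the linear flow
\[
\Psi^1_t(b,x,r)=(\theta_tb,\varphi(t,b)x+r\beta(t,b),r)\quad\text{on }B\times H^1,\ H^1=H\times\R .
\]

By Selgrade's theorem (cf.\ \cite[Theorem 4]{CS}) there is a decomposition $B\times H=\cV_1\oplus\dots\oplus\cV_\ell$ into invariant subbundles such that the sets $\PP\cV_j$ are the chain recurrent components of the projectivized flow $\PP\Phi$. We write $P_j=P_j(b)$ for the projections, and $\cV_{\le j}$, $P_{\le j}$, etc.\ for partial sums. The bundles $\cV_{\le j}$ and $\cV_{>j}$ are exponentially separated. Thus for all large $T$ and all $j$ and $b$
\begin{equation}\label{sep}
\|\varphi(T,b)z\|\ge4\|\varphi(T,b)y\|\quad\text{for unit vectors }y\in\cV_{\le j}(b),\ z\in\cV_{>j}(b).
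\end{equation}
By \cite[Theorem 12]{CS}, exactly one Selgrade bundle $\cV_c^1$ of $\Psi^1$, the central bundle, is not contained in $\{r=0\}$. Its intersection with $\{r=0\}$ has codimension one in it and is the sum of some of the bundles $\cV_j\times\{0\}$. The remaining $\cV_j\times\{0\}$ are the other Selgrade bundles of $\Psi^1$.

The Morse spectrum $\Sigma_{Mo}(\cV_j)$ consists of the limits, for $\varepsilon\to0$ and $T\to\infty$, of the rates $\sum_m\log\|\varphi(T_m,b_m)v_m\|/\sum_mT_m$ of $(\varepsilon,T)$-chains $(b_m,\PP v_m)$ in $\PP\cV_j$, where $\|v_m\|=1$. Put
\[
I=\{j\mid0\in\Sigma_{Mo}(\cV_j)\},\qquad
e_j^\pm(b)=\lim_{t\to\pm\infty}P_j(b)\psi(-t,\theta_tb,0),
\]
the latter whenever the limit exists. The bundles $\cV_j$ with $j\in I$ are called neutral. The words contracting and expanding will always refer to uniform exponential estimates. We need the following elementary facts; for linear control systems cf.\ \cite[Theorem 5.3]{CSV}.

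\begin{lemma}\label{L_central}
(i) If $j\in I$, then for every $t>0$ there is a unit vector $(b,v)\in\cV_j$ with $\|\varphi(t,b)v\|=1$. One has $j\notin I$ if and only if $\cV_j$ is contracting or expanding. The contracting bundles precede the neutral ones, and the expanding bundles follow them.

(ii) $\cV_c^1$ consists of the points $(b,x,r)$ with $P_jx=re_j^-(b)$ for all contracting $\cV_j$ and $P_jx=re_j^+(b)$ for all expanding $\cV_j$.
\end{lemma}

\begin{proof}
(i) If such a vector exists for every $t$, chains without jumps show that $j\in I$. Otherwise, since $\PP\cV_j$ is connected, there is $t$ such that all unit vectors are shortened or all are lengthened at time $t$. By compactness $\cV_j$ is then contracting or expanding, and so $j\notin I$. The assertion on the order follows from (\ref{sep}).

(ii) Projecting $(0,1)$ along the other Selgrade bundles gives a continuous section $(e(b),1)$ of $\cV_c^1$. The norm along its trajectories is at least $1$ for all times. Hence, by exponential separation, every other Selgrade bundle of $\Psi^1$ is expanding or contracting.

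Conversely, let $\cV_j$ be expanding. Take $T$ so large that (\ref{sep}) holds and the least expansion $\rho$ of $\varphi(T,b)$ on $\cV_{\ge j}$ is at least $8$ for all $b$. Let $M>0$ bound the components of $\beta(T,\cdot)$ in $\cV_{<j}$ and $\cV_{\ge j}$, and put $u=\|P_{<j}x\|+M|r|$ and $u'=\|P_{\ge j}x\|$. On the cone $\{u\le u'\}$ the map $\Psi_T^1$ multiplies $u$ by at most $\rho/4$ and $u'$ by at least $\rho/2$. Thus $\PP(\cV_{\ge j}\times\{0\})$ is an attractor. It does not contain the chain recurrent component $\PP\cV_c^1$, hence it is disjoint from it. Contracting bundles are treated by time reversal.

It follows that $\cV_c^1=\{(b,x,r)\mid P_jx=rP_je(b)\text{ for }j\notin I\}$. For $j\notin I$, invariance gives $P_je(b)=P_j\psi(-t,\theta_tb,e(\theta_tb))$. Let $t\to-\infty$ in the contracting case and $t\to\infty$ in the expanding case.
\end{proof}

\subsection{The hemisphere bundle}

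The Poincar\'e hemisphere bundle is the compact space
\[
X=\{(b,x,r)\in B\times H^1\mid\|x\|^2+r^2=1,\ r\ge0\}
\]
with the flow obtained by normalizing $\Psi^1$. The equator $X^\infty=X\cap\{r=0\}$ is identified with the unit sphere bundle $B\times\Sp H$, with the flow induced by $\Phi$. The map $h(b,x)=(b,(x,1)/\|(x,1)\|)$ conjugates $\Psi$ to the flow on the set $X\setminus X^\infty$ of finite points, and
\begin{equation}\label{lip}
\dist(h(b,x),h(b,x'))\le 2\|x-x'\|/\|(x,1)\|\le3\|x-x'\|/(1+\|x\|).
\end{equation}
The projection $\PP:X\to B\times\PP H^1$ identifies opposite points of $X^\infty$ and no others.

The unit sphere bundle $\Sp\cV_j$ is connected unless $\cV_j$ is a trivial line bundle. In that case it has two components $\cS$ and $-\cS$, called orientations. For an orientation $\cS$, with unit section $v(b)$, put
\begin{align*}
\cH(\cS)&=\{(b,\lambda v(b)+z)\in X^\infty\mid\lambda\ge0,\ z\in\cV_{>j}(b)\},\\
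\cH^*(\cS)&=\{(b,\lambda v(b)+y)\in X^\infty\mid\lambda\le0,\ y\in\cV_{<j}(b)\}.
\end{align*}
For the first assertion of the next lemma cf.\ also \cite{Col}.

\begin{lemma}\label{L_equator}
The chain recurrent components of the flow on $X^\infty$ are the connected components of the sets $\Sp\cV_j$. Every nonvoid attractor in $X^\infty$ is either a set $\Sp\cV_{\ge j}$, with repeller $\Sp\cV_{<j}$, or a set $\cH(\cS)$, with repeller $\cH^*(\cS)$.
\end{lemma}

\begin{proof}
A closed chain in $\PP\cV_j$ lifts to a chain from $(b,v)$ to $(b,\pm v)$. If necessary, we close it by appending its negative. Hence the chain recurrent set is $\bigcup_j\Sp\cV_j$, and Theorem \ref{T_Conley}(iv) applies.

By (\ref{sep}), the $\alpha$-limit set of a point lies in the component determined by its first nonzero projection $P_ix$, and its $\omega$-limit set lies in the component determined by the last one. So an attractor containing a component of $\Sp\cV_i$ contains $\Sp\cV_j$ for all $j>i$. An attractor consists of the points whose $\alpha$-limit set it contains, and its repeller of the points whose $\omega$-limit set it misses. This gives the list.
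\end{proof}

\section{Drift along one dimensional Selgrade bundles}\label{S3}

In this section we define the condition which will decide whether the central component splits at a given bundle.

Let $\dim\cV_j=1$. For $q=(b,v)\in\Sp\cV_j$ define a linear form $\nu_q$ on $H$ by $P_j(b)x=\nu_q(x)v$, and put
\[
w(t,q)=\|\varphi(t,b)v\|^{-1},\qquad
G(t,q)=\int_0^tw(\tau,q)\,\nu_{q\cdot\tau}(f(b)(\tau))\,d\tau .
\]
Since $w(t,q)\nu_{q\cdot t}=\nu_q\circ\varphi(t,b)^{-1}$, one has $w(t,q)\,\nu_{q\cdot t}(\psi(t,b,x))=\nu_q(x)+G(t,q)$.

\begin{definition}\label{D_drift}
A connected component $\cS$ of $\Sp\cV_j$ has positive drift if there are $c,C>0$ with
\[
G(t,q)\ge c\int_0^tw(\tau,q)\,d\tau-C\,(1+w(t,q))\quad\text{for all }t\ge0,\ q\in\cS .
\]
A drift line is a one dimensional neutral bundle $\cV_j$ such that a component of $\Sp\cV_j$ has positive drift.
\end{definition}

For a fixed step $T>0$ and $q=(b,v)$ we use the notation
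\begin{gather*}
a(q)=\|\varphi(T,b)v\|,\qquad g(q)=\nu_{q\cdot T}(\beta(T,b)),\qquad q_m=q\cdot mT,\qquad w_m=w(mT,q),\\
W_n=\sum_{m=1}^nw_m,\qquad G_n=G(nT,q)=\sum_{m=1}^nw_m\,g(q_{m-1}).
\end{gather*}
Note that $w_0=1$ and $w_{m-1}=a(q_{m-1})w_m$.

\begin{proposition}\label{P_drift}
For every $T>0$ the following are equivalent.

(a) $\cS$ has positive drift.

(b) There are $c,C>0$ with $G_n\ge cW_n-C(w_0+w_n)$ for all $n\ge0$ and $q\in\cS$.

(c) One has $\int g\,d\mu>0$ for every probability measure $\mu$ on $\cS$ such that $\int\sigma(q\cdot T)\,d\mu(q)=\int a\sigma\,d\mu$ for all $\sigma\in C(\cS)$.

(d) There is $\sigma\in C(\cS)$ with $a(q)\sigma(q)+g(q)>\sigma(q\cdot T)$ for all $q\in\cS$.
\end{proposition}

\begin{proof}
One has $w(t+\tau,q)=w(t,q)w(\tau,q\cdot t)$ and $G(t+\tau,q)=G(t,q)+w(t,q)G(\tau,q\cdot t)$. Since $w$, $1/w$, and $G$ are bounded for $|\tau|\le T$, (a) and (b) are equivalent.

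Assume (b). Define $\sigma_0=C$ and $\sigma_{n+1}(q\cdot T)=a(q)\sigma_n(q)+g(q)-c$. Then $w_n\sigma_n(q_n)=Cw_0+G_n-cW_n\ge-Cw_n$. Hence $\sigma=\inf_n\sigma_n$ is a bounded Borel function, and $\sigma(q\cdot T)\le a(q)\sigma(q)+g(q)-c$. The identity in (c) is an equality of measures, so it applies to $\sigma$ and yields $\int g\,d\mu\ge c$. This proves (c).

If (d) fails, the affine space of all functions $q\mapsto a(q)\sigma(q)+g(q)-\sigma(q\cdot T)$ misses the open cone of positive functions in $C(\cS)$. The theorems of Hahn--Banach and Riesz give a probability measure for which all these functions have nonpositive integral. It violates (c).

Finally, (d) yields $c>0$ with $w_m(g(q_{m-1})-c)\ge w_m\sigma(q_m)-w_{m-1}\sigma(q_{m-1})$. Summation gives (b).
\end{proof}

Since $|G_n|\le\|g\|_\infty W_n$, the negation of (b) has the following consequence. If $\cS$ does not have positive drift, then for every $\eta>0$ there are $q\in\cS$ and $n\ge1$ with
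\begin{equation}\label{neg}
G_n\le\eta W_n\quad\text{and}\quad w_0+w_n\le\eta W_n .
\end{equation}

\begin{lemma}\label{L_sign}
If $j\in I$, then $\cS$ and $-\cS$ cannot both have positive drift.
\end{lemma}

\begin{proof}
Suppose that $\sigma$ and $\sigma'$ satisfy (d) on $\cS$ and $-\cS$. Since $a$ is even and $g$ is odd, $\chi(q)=\sigma(q)+\sigma'(-q)$ satisfies $\chi(q\cdot T)\le a(q)\chi(q)-c$ on $\cS$ for some $c>0$. The time-$T$ map sends $\{\chi\le0\}$ into $\{\chi\le-c\}$. By chain transitivity of $\cS$, either $\chi>0$ everywhere or $\chi\le-c$ everywhere. Iteration of the inequality shows that $\cV_j$ is expanding in the first case and contracting in the second. Hence $j\notin I$.
\end{proof}

Thus a drift line $\cV_j$ is trivial and has a unique orientation $\cS_j$ with positive drift. For the point $q\in\cS_j$ over $b$ we write $\nu^j_b=\nu_q$ and $w^j(t,b)=w(t,q)$.

\section{Selgrade's theorem on the Poincar\'e hemisphere}\label{S4}

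We first determine the attractors in $X$ which distinguish opposite points at infinity. The chain recurrent components are then read off from Theorem \ref{T_Conley}(iii).

\begin{proposition}\label{P_attractor}
Let $\cS$ be an orientation of a one dimensional Selgrade bundle $\cV_j$, and identify $\cS$ with $B$.

(i) There is an attractor $\cA$ in $X$ with $\cA\cap X^\infty=\cH(\cS)$ if and only if $\cS$ has positive drift. In this case it is unique.

(ii) For this attractor, $h(b,x)\in\cA$ if and only if
\begin{equation}\label{attr}
\int_{-\infty}^0w(t,b)\,dt<\infty,\qquad P_ix=e_i^-(b)\text{ for }i<j,\qquad\nu_b(x-e_j^-(b))\ge0,
\end{equation}
and $h(b,x)\in\cA^*$ if and only if
\begin{equation}\label{rep}
\int_0^\infty w(t,b)\,dt<\infty,\qquad P_ix=e_i^+(b)\text{ for }i>j,\qquad\nu_b(x-e_j^+(b))\le0.
\end{equation}
In both cases the limits exist whenever the integral is finite.
\end{proposition}

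\begin{proof}
Fix $T$ with (\ref{sep}), write $b_m=\theta_{mT}b$, and let $v$ be the unit section given by $\cS$.

\textbf{Step 1: Necessity.} Suppose that $\cA$ exists and that $\cS$ does not have positive drift. For $\varepsilon\in(0,1)$ choose $b$ and $n$ satisfying (\ref{neg}) with $\eta=\varepsilon^2$. The recursion
\[
x_m=\psi(T,b_{m-1},x_{m-1})-3\varepsilon v(b_m),\qquad m=1,\dots,n,
\]
splits into invertible recursions on $\cV_{<j}$, $\cV_j$, and $\cV_{>j}$. So it has a solution with $P_{<j}x_0=0$, $\nu_b(x_0)=\varepsilon W_n$, and $P_{>j}x_n=0$. We get
\[
w_n\nu_{b_n}(x_n)=\varepsilon W_n+G_n-3\varepsilon W_n\le-\varepsilon W_n ,
\]
hence $\nu_b(x_0)\ge1/\varepsilon$ and $\nu_{b_n}(x_n)\le-1/\varepsilon$. As $\varepsilon\to0$, the point $h(b,x_0)$ therefore approaches $\cH(\cS)\subset\cA$, and $h(b_n,x_n)$ approaches $\cH^*(\cS)\subset\cA^*$. By (\ref{lip}) this contradicts Theorem \ref{T_Conley}(ii).

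\textbf{Step 2: Existence.} Let $\cS$ have positive drift. Choose a continuous $\sigma$ and $c>0$ with $a\sigma+g-\sigma\circ\theta_T\ge2c$. Let $M>0$ bound the components of $\beta(T,\cdot)$ in $\cV_{<j}$ and $\cV_{>j}$. For $r\ge0$, $y=P_{<j}x$, and $z=P_{>j}x$ define
\[
L(b,x,r)=u+\frac{c}{2M}(\|z\|-\|y\|),\qquad u=\nu_b(x)-r\sigma(b).
\]
If primes denote the values after application of $\Psi_T^1$, then
\[
u'\ge au+2cr,\qquad\|y'\|\le\tfrac a4\|y\|+Mr,\qquad\|z'\|\ge4a\|z\|-Mr .
\]
Hence there is $\gamma>0$ such that the values at the times $mT$ along any trajectory satisfy
\begin{equation}\label{lyap}
w_{m+1}L_{m+1}\ge w_mL_m+\gamma w_m(\|y_m\|+\|z_m\|+r),\qquad m\in\mathbb{Z}.
\end{equation}
If $(x,r)\ne0$ and $L_0\ge0$, this gives $L_1>0$. So the time-$T$ map sends $X\cap\{L\ge0\}$ into its interior, and we obtain the attractor-repeller pair
\[
\cA=\{L_m\ge0\text{ for all }m\le0\},\qquad\cA^*=\{L_m\le0\text{ for all }m\ge0\}.
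\]
Since $\cS\subset\cA$ and $-\cS\subset\cA^*$, Lemma \ref{L_equator} shows that $\cA\cap X^\infty=\cH(\cS)$.

\textbf{Step 3: Uniqueness.} Let $\cA'$ be any attractor with $\cA'\cap X^\infty=\cH(\cS)$. The compact invariant set $\cA'\cap\cA^*$ misses $X^\infty$. If it contains a point $h(b,x)$, the trajectory of $(b,x,1)$ is bounded, and $-R\le L_m<0$ for some $R$ and all $m$. By (\ref{lyap}),
\[
w_{m+1}|L_{m+1}|\le(1-\gamma/R)\,w_m|L_m| .
\]
Thus $w_m\to\infty$, that is, $\varphi(mT,b)v(b)\to0$, for $m\to-\infty$. For every $\lambda$ the $\alpha$-limit set of $h(b,x-\lambda v(b))$ therefore meets $\cA'$, so this point lies in $\cA'$. For $\lambda\to\infty$ we get $(b,-v(b))\in\cA'$, which is false. Hence $\cA'\cap\cA^*=\varnothing$, and Theorem \ref{T_Conley}(i) yields $\cA'\subset\cA$.

Likewise, a point $h(b,x)\in\cA\cap(\cA')^*$ would satisfy $0<L_m\le R$ and $w_{m+1}L_{m+1}\ge(1+\gamma/R)w_mL_m$. Then $w_m\to\infty$ for $m\to\infty$, all points $h(b,x+\lambda v(b))$ lie in $(\cA')^*$, and so does $(b,v(b))$. This is false, hence $\cA\subset\cA'$.

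\textbf{Step 4: The finite points.} Let $r=1$, $x_m=\psi(mT,b,x)$, and $\beta_m=\beta(T,b_{m-1})$. If $h(b,x)\in\cA$, summation of (\ref{lyap}) gives $\gamma\sum_{m<0}w_m\le L_0$. So we may assume that $\sum_{m<0}w_m<\infty$, which is the first condition in (\ref{attr}). For $i\le j$ the terms of the series $\sum_{m\le0}\varphi(-mT,b_m)P_i\beta_m$ are $O(w_m)$ by (\ref{sep}), and the same bound holds for fractions of a step. Hence $e_i^-(b)$ exists and equals this sum.

With $\bar x=x-\sum_{i\le j}e_i^-(b)$ one has for $n\le0$
\begin{align*}
P_{\le j}x_n&=\varphi(nT,b)P_{\le j}\bar x+\sum\nolimits_{m\le n}\varphi((n-m)T,b_m)P_{\le j}\beta_m,\\
z_n&=\varphi(nT,b)z_0-\sum\nolimits_{n<m\le0}\varphi((n-m)T,b_m)P_{>j}\beta_m .
\end{align*}
After multiplication by $w_n$, the first sum is $O(\sum_{m\le n}w_m)$, and the second line is $O(\sum_{n<m\le0}4^{n-m}w_m)$. Both bounds tend to $0$ for $n\to-\infty$. Furthermore, $w_n\|\varphi(nT,b)P_{<j}\bar x\|\ge4^{|n|}\|P_{<j}\bar x\|$. Thus $w_nL_n$ tends to $\nu_b(\bar x)$ if $P_{<j}\bar x=0$, and to $-\infty$ otherwise. Since $w_nL_n$ increases with $n$, the point lies in $\cA$ exactly when this limit is nonnegative. This proves (\ref{attr}). The same computation for $n\to\infty$, with the roles of $y$ and $z$ interchanged, proves (\ref{rep}).
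\end{proof}

Let $j_1<\dots<j_s$ be the indices of the drift lines, $s\ge0$, and let $\cA_k$ be the attractor belonging to $\cS_{j_k}$. Put $j_0=0$, $j_{s+1}=\ell+1$, $\cA_0=\cA_{s+1}^*=X$, and $X_c=X\cap\cV_c^1$. For $k=0,\dots,s$ define
\[
\cC_k=X_c\cap\cA_k\cap\cA_{k+1}^*,\qquad\cN_k=h^{-1}(\cC_k),\qquad I_k=\{j\in I\mid j_k\le j\le j_{k+1}\}.
\]
In the uniformly hyperbolic case $I=\varnothing$ one has $s=0$, and $\cN_0$ is the compact graph formed by the bounded solutions, as in \cite{CS} and its erratum. The following theorem is our main result.

\begin{theorem}\label{T_main}
Consider an affine flow on $B\times H$ with compact chain transitive base and $s$ drift lines.

(i) The chain recurrent components of the flow on $X$ are the connected components of the sets $\Sp\cV_j$, $j\notin I$, together with the $s+1$ sets $\cC_0,\dots,\cC_s$. For $p\in\cC_k$ and $p'\in\cC_{k'}$ one has $p'\in\Omega(p)$ if and only if $k\le k'$.

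(ii) Let $I\ne\varnothing$. Then $(b,x)\in\cN_k$ if and only if
\begin{align*}
&\int_{-\infty}^0w^{j_k}(t,b)\,dt<\infty\ \text{ and }\ \nu_b^{j_k}(x-e_{j_k}^-(b))\ge0&&(\text{omitted for }k=0),\\
&\int_0^\infty w^{j_{k+1}}(t,b)\,dt<\infty\ \text{ and }\ \nu_b^{j_{k+1}}(x-e_{j_{k+1}}^+(b))\le0&&(\text{omitted for }k=s),
\end{align*}
and $P_jx=e_j^-(b)$ for $j<\min I_k$, $P_jx=e_j^+(b)$ for $j>\max I_k$.

(iii) The sets $\cN_k$ are nonvoid, with exactly the following exceptions for $s\ge1$. The set $\cN_0$ is void if $j_1=\min I$ and $\int_0^\infty w^{j_1}(t,b)\,dt=\infty$ for all $b$. The set $\cN_s$ is void if $j_s=\max I$ and $\int_{-\infty}^0w^{j_s}(t,b)\,dt=\infty$ for all $b$.
\end{theorem}

\begin{proof}
(i) The projection $\PP$ preserves chain transitivity. By Lemma \ref{L_central}, every component therefore lies in one of the disjoint compact sets $X_c$ and $\Sp\cV_j$, $j\notin I$. The latter consist of chain recurrent points by Lemma \ref{L_equator}. It remains to consider $X_c$.

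We claim that every attractor $\cA$ other than $\cA_1,\dots,\cA_s$ satisfies $X_c\subset\cA$ or $X_c\subset\cA^*$. Apply Lemma \ref{L_equator} to $\cA\cap X^\infty$. Suppose first that this set is void or of the form $\Sp\cV_{\ge j}$. Then $\cA$ and $\cA^*$ are full preimages under $\PP$. Let $N$ be a compact neighborhood of $\PP\cA$ disjoint from $\PP\cA^*$. Then $\omega(\PP^{-1}N)=\cA$, so $\PP\cA$ is an attractor with repeller $\PP\cA^*$. One of these sets contains the chain recurrent component $\PP\cV_c^1$, as claimed.

Otherwise $\cA\cap X^\infty=\cH(\cS)$ for an orientation $\cS$ of some $\cV_j$. By Proposition \ref{P_attractor}(i), $\cS$ has positive drift and $j\notin I$. By Lemma \ref{L_central}(ii), the finite points of $X_c$ satisfy (\ref{attr}) if $\cV_j$ is contracting and (\ref{rep}) if $\cV_j$ is expanding. They are dense in $X_c$, and the claim follows.

The attractors $\cA_k\cap\cA_{k+1}$ and $\cA_{k+1}$ agree on $X^\infty$, hence they are equal. Thus $\cA_1\supset\dots\supset\cA_s$ and $\cA_1^*\subset\dots\subset\cA_s^*$. Now Theorem \ref{T_Conley}(iii) shows that the chain recurrent points in $X_c$ form the disjoint union of the $\cC_k$, and that the chain relation between them is as stated. If $s=0$, then $\cC_0=X_c$. In general, $\cC_k$ contains
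\begin{equation}\label{contains}
\cS_{j_k}\ \text{ if }k\ge1,\qquad-\cS_{j_{k+1}}\ \text{ if }k<s,\qquad\Sp\cV_j\ \text{ for }j\in I,\ j_k<j<j_{k+1}.
\end{equation}
So all $\cC_k$ are nonvoid.

(ii) This follows from Lemma \ref{L_central}(ii) and Proposition \ref{P_attractor}(ii).

(iii) The case $s=0$ is clear. If $\cN_k$ is void, Theorem \ref{T_Conley}(iv) shows that $\cC_k$ is chain transitive for the flow on $X^\infty$. Then the list (\ref{contains}) has only one entry. This means that $k=0$ and $j_1=\min I$, or $k=s$ and $j_s=\max I$. In these cases (ii) shows that the fiber over $b$ is nonvoid exactly when the relevant integral is finite.
\end{proof}

It is noted in \cite[Remark 15]{CS} that $\dot x=1$ has no chain recurrent point. On the hemisphere, Theorem \ref{T_main}(iii) identifies all flows of this kind.

\begin{corollary}\label{C_void}
The chain recurrent set in $X$ contains no finite point if and only if there is exactly one neutral bundle $\cV_j$, it is a drift line, and
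\[
\int_{-\infty}^0w^j(t,b)\,dt=\int_0^\infty w^j(t,b)\,dt=\infty\quad\text{for all }b\in B.
\]
\end{corollary}

\section{Relative chains and generic coefficients}\label{S5}

We now return to the noncompact space $B\times H$. By (\ref{lip}), every chain transitive set of $\Psi$ lies in some $\cN_k$. The converse is not automatic, since near $X^\infty$ a small jump in $X$ may change $\|x\|$ by an arbitrary factor.

\begin{definition}
A relative $(\varepsilon,T)$-chain for $\Psi$ consists of points $(b_m,x_m)$ and times $T_m\ge T$ with $\dist(\theta_{T_m}b_m,b_{m+1})<\varepsilon$ and
\[
\|x_{m+1}-\psi(T_m,b_m,x_m)\|<\varepsilon\,(1+\|\psi(T_m,b_m,x_m)\|).
\]
Relative chain recurrent components are defined using these chains.
\end{definition}

\begin{theorem}\label{T_rel}
The relative chain recurrent components of $\Psi$ are the nonvoid sets $\cN_k$. For all $\varepsilon,T>0$, any two points of $\cN_k$ are joined by a relative $\varepsilon$-chain with step $T$.
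\end{theorem}

\begin{proof}
By (\ref{lip}) and Theorem \ref{T_main} it suffices to prove the second assertion. Fix $\varepsilon$ and $T$. All chains in this proof have step $T$.

\textbf{Step 1:} \emph{Every component $\cS$ of $\Sp\cV_j$, $j\in I$, has a neighborhood $U_{\cS}$ in $X$ such that any two points of $h^{-1}(U_{\cS})$ are joined by a relative $\varepsilon$-chain.}

For $q=(b,v)\in X^\infty$ put $\lambda(q)=\log\|\varphi(T,b)v\|$, and call $(b,e^\tau v)$ the point of height $\tau$ over $q$. Since $\beta(T,\cdot)$ is bounded, there are $\delta>0$ and $\tau_0$ with the following property. The points of heights $\tau_m\ge\tau_0$ over a $\delta$-chain $(q_m)$ in $X^\infty$ form a relative $\varepsilon$-chain whenever $|\tau_{m+1}-\tau_m-\lambda(q_m)|<\delta$ for all $m$.

Fix $q_*\in\cS$ and take $n_0$ from Theorem \ref{T_Conley}(iv) for $\cS$ and $\delta$. By Lemma \ref{L_central}(i), for every $n$ there is an orbit segment of length $n$ in $\cS$ along which the values of $\lambda$ have sum $0$. Close it to a $\delta$-chain from $q_*$ to $q_*$. The sum then has modulus at most $2n_0\|\lambda\|_\infty$. Fix $n$ with $n\delta>2n_0\|\lambda\|_\infty+1$. If we start above a suitable height $\tau_1$, one turn around this loop can change the height by any amount in $[-1,1]$. Hence any two points of height greater than $\tau_1$ over $q_*$ are joined.

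All $q\in X^\infty$ near $\cS$ are connected to and from $q_*$ by $\delta$-chains of length at most $n_0$. These can be followed with a change of height of at most $n_0\|\lambda\|_\infty$. This proves the assertion of Step 1.

\textbf{Step 2:} Choose open neighborhoods of these sets $\cS$ with closures in $\operatorname{int}U_{\cS}$, and let $U$ be their union. The limit sets of all points of $\cC_k\cap X^\infty$ lie in $U$. By compactness there are $n_1$ and an open neighborhood $O$ of $\cC_k\cap X^\infty$ such that, for small $\varepsilon'$, every $\varepsilon'$-chain of length $n_1$ which begins or ends in $O$ has an intermediate point in $U$.

Let $p,p'\in\cN_k$. Take an $\varepsilon'$-chain in $\cC_k$ from $h(p)$ to $h(p')$ of length at least $2n_1$, and cut it at all its intermediate points in $U$. A piece of length at least $2n_1$ avoids $O$. Since $\cC_k\setminus O$ is a compact set of finite points, such a piece is the image of an $\varepsilon$-chain for $\Psi$, provided that $\varepsilon'$ is small.

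A shorter piece is uniformly close to the orbit segment of a finite point, which we take through $h(p)$ for the first piece and through $h(p')$ for the last. Replace the piece by this segment. For small $\varepsilon'$, the two ends obtained at each cut are finite points of the same set $U_{\cS}$. Step 1 joins them.
\end{proof}

Relative jumps can be absorbed into the coefficients of a differential equation.

\begin{lemma}\label{L_absorb}
For $M,T>0$ there are $C,\varepsilon_1>0$ with the following property. Let $\dot x=A(t)x+f(t)$ on $[0,T]$ with $\|A\|_\infty,\|f\|_\infty\le M$, and let $\|x'-x(T)\|\le\varepsilon(1+\|x(T)\|)$ with $\varepsilon\le\varepsilon_1$. Then there are $\Delta A$ and $\Delta f$ of norm at most $C\varepsilon$ such that the equation with coefficients $A+\Delta A$ and $f+\Delta f$ has a solution from $x(0)$ to $x'$ on $[0,T]$. They are continuous if $A$ is.
\end{lemma}

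\begin{proof}
Put $y(t)=x(t)+\frac tT(x'-x(T))$ and $\rho=\dot y-Ay-f=\frac1T(\mathrm{id}-tA)(x'-x(T))$. By Gronwall's lemma, $1+\|x(T)\|$, $1+\|x(t)\|$, and, for small $\varepsilon$, $1+\|y(t)\|$ are uniformly comparable. Hence $\|\rho\|\le C'\varepsilon(1+\|y\|)$. Take $\Delta A=\rho\langle y,\cdot\rangle/(1+\|y\|^2)$ and $\Delta f=\rho/(1+\|y\|^2)$.
\end{proof}

A standard Baire argument now gives a result for ordinary chains. Let $\mathcal{E}$ be the Banach space of continuous maps $(A,f):B\to L(H)\times H$. Each of them generates an affine flow by $\dot x=A(\theta_tb)x+f(\theta_tb)$. Equilibria are counted as periodic points.

\begin{theorem}\label{T_generic}
Suppose that the nonperiodic points of $\theta$ are dense and that every compact orbit segment is nowhere dense in $B$. Then for all $(A,f)$ in a residual subset of $\mathcal{E}$ the chain recurrent components of $\Psi$ in $B\times H$ are the nonvoid sets $\cN_k$. In particular, there are at most $d+1$ of them.
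\end{theorem}

\begin{proof}
Let $O,O'$ range over a countable base of $B\times H$ and $n$ over the positive integers. The set $\mathcal{E}(O,O',n)$ of coefficients admitting a $1/n$-chain with step $n$ from $O$ to $O'$ is open. The coefficients lying on the boundary of none of these sets form a residual set. Let $(A,f)$ belong to it, and let $p,p'\in\cN_k$ with $p\in O$ and $p'\in O'$.

For small $\varepsilon<1/n$, Theorem \ref{T_rel} gives a relative $\varepsilon$-chain $(b_m,x_m)$ with step $n$ from $O$ to $O'$. This is an open condition on its points. By the hypothesis we may move the $b_m$, one after the other, so that they are nonperiodic and the segments $\theta_{[0,n]}b_m$ are pairwise disjoint. Lemma \ref{L_absorb} defines continuous perturbations of size $O(\varepsilon)$ on these segments. Extend them to $B$ by Tietze's theorem. For the perturbed flow only the jumps in $B$ remain.

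Thus $(A,f)$ lies in the closure of $\mathcal{E}(O,O',n)$, and hence in this set. For small $O$ and $O'$ we may replace the end points of the chain by $p$ and $p'$ and obtain a $(3/n,n)$-chain. So $\cN_k$ is chain transitive.
\end{proof}

\begin{remark}
The hypothesis holds, for example, for transitive Anosov flows. The theorem does not reduce to the hyperbolic case if $\theta$ has two invariant probability measures. Indeed, take $A=\lambda\,\mathrm{id}$ with a function $\lambda$ whose integrals for these measures have opposite signs. For nearby coefficients all Lyapunov exponents are positive for one measure and negative for the other, so $I\ne\varnothing$.
\end{remark}

\section{One dimensional neutral bundles}\label{S6}

In this section the chain recurrent components for the usual metric are determined without a genericity assumption and for any chain transitive base.

\begin{theorem}\label{T_lines}
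Suppose that $\dim\cV_j=1$ for all $j\in I_k$. Then $\cN_k$ is void or a chain recurrent component of $\Psi$. In particular, if all neutral bundles are one dimensional, the chain recurrent components of $\Psi$ in $B\times H$ are the nonvoid sets $\cN_k$, and $\Psi$ has no chain recurrent point exactly in the case described in Corollary \ref{C_void}.
\end{theorem}

The proof needs three lemmas. If $I=\varnothing$, then $\cC_0$ is a compact set of finite points and Theorem \ref{T_Conley}(iv) applies. So let $I\ne\varnothing$, and fix $(b,x),(b',x')\in\cN_k$. Take any $T$ so large that (\ref{sep}) holds and that $\varphi(T,\cdot)$ contracts or expands each $\cV_j$, $j\notin I$, by a factor of at least $4$. For small $\delta>0$ we will construct a $C\delta$-chain with step $T$ from $(b,x)$ to $(b',x')$. Constants denoted by $C$ depend only on $\Psi$, $T$, and the two points. Constants denoted by $K$ may also depend on $\delta$, but not on the parameters $\eta$ and $N$ used below.

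The jumps in $H$ will be found by duality. For a linear form $\xi$ on $H$ and $c\in B$, let $|\xi|_{c,i}$ be the norm of its restriction to $\cV_i(c)$, and put $|\xi|_c=\sum_i|\xi|_{c,i}$. Choose $\varepsilon_0\in(0,\delta)$ such that
\begin{equation}\label{close}
\sum\nolimits_i\big||\xi|_{c,i}-|\xi|_{c',i}\big|\le\tfrac\delta8|\xi|_c\quad\text{for all }\xi\text{ whenever }\dist(c,c')<\varepsilon_0 .
\end{equation}
A \emph{path} is an $\varepsilon_0$-chain $(b_0,\dots,b_n)$ with step $T$ in $B$. An \emph{adjoint solution} along it is a sequence of linear forms with $\xi_{m-1}=\xi_m\circ\varphi(T,b_{m-1})$. Norms of $\xi_m$ are taken at $b_m$ unless another point is indicated. Put
\[
W(\xi)=\sum_{m=1}^n|\xi_m|,\qquad G(\xi)=\sum_{m=1}^n\xi_m(\beta(T,b_{m-1})).
\]
Then $|G|\le CW$, and $|\xi_m|$ changes by a factor of at most $C$ in each step. A nonzero adjoint solution is \emph{$j$-aligned} if $|\xi_m|_j\ge(1-\delta)|\xi_m|$ for all $m$. The next lemma is a form of the familiar persistence of exponential separation, proved with invariant cones.

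\begin{lemma}\label{L_aligned}
For small $\delta$ the following holds along every path.

(i) The space of adjoint solutions is a direct sum $Y_1\oplus\dots\oplus Y_\ell$, where $\dim Y_j=\dim\cV_j$ and the nonzero elements of $Y_j$ are $j$-aligned. The components $\xi^j\in Y_j$ of a solution $\xi$ satisfy $\sum_j|\xi_m^j|\le2|\xi_m|$.

(ii) If $\xi$ is $j$-aligned, then $|\xi_m-\xi_m^j|\le5\delta|\xi_m|$ for all $m$.

(iii) If $\xi$ is $i$-aligned, $\xi'$ is $j$-aligned, and $i<j$, then $|\xi_{m-1}|/|\xi_m|\le\frac12|\xi'_{m-1}|/|\xi'_m|$. For an $i$-aligned $\xi$ the quotient $|\xi_{m-1}|/|\xi_m|$ is at most $\frac12$ if $i<\min I$ and at least $2$ if $i>\max I$.
\end{lemma}

\begin{proof}
Invariance of the Selgrade bundles gives
\begin{equation}\label{onestep}
|\xi_{m-1}|_i=\lambda_i\,|\xi_m|_{\theta_Tb_{m-1},i},
\end{equation}
where $\lambda_i$ lies between the least and the largest expansion of $\varphi(T,b_{m-1})$ on $\cV_i$. In particular, $\lambda_{i+1}\ge4\lambda_i$. By (\ref{close}) and (\ref{onestep}), the inequality $\sum_{i>j}|\xi_m|_i\le\frac\delta2\sum_{i\le j}|\xi_m|_i$ propagates to larger $m$, and the inequality $\sum_{i<j}|\xi_m|_i\le\frac\delta2\sum_{i\ge j}|\xi_m|_i$ propagates to smaller $m$.

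Let $Y_j$ consist of the solutions for which $\xi_0$ vanishes on $\cV_{>j}(b_0)$ and $\xi_n$ vanishes on $\cV_{<j}(b_n)$. Then $\dim Y_j\ge\dim\cV_j$, and its nonzero elements are $j$-aligned. For $\xi=\sum_i\xi^i$ with $\xi^i\in Y_i$ one has
\[
|\xi_m|_i\ge(1-\delta)|\xi_m^i|-\sum\nolimits_{i'\ne i}|\xi_m^{i'}|_i .
\]
Summation over all $i$ gives $|\xi_m|\ge(1-2\delta)\sum_i|\xi_m^i|$, and (i) follows. If $\xi$ is $j$-aligned, summation over $i\ne j$ gives $\delta|\xi_m|\ge\sum_{i\ne j}|\xi_m^i|-4\delta|\xi_m|$, and (ii) follows. Finally, for an $i$-aligned solution (\ref{close}) and (\ref{onestep}) yield $|\xi_{m-1}|/|\xi_m|=\lambda_i(1+O(\delta))$. This proves (iii).
\end{proof}

Let $j\in I_k$ and let $\cS$ be a component of $\Sp\cV_j$. An $\varepsilon_0$-chain $q_m=(b_m,v_m)$ in $\cS$ with step $T$ is called a path in $\cS$. For a $j$-aligned solution along it, the sign of $\xi_m(v_m)$ is constant, and we take it positive. Since $\dim Y_j=1$, Lemma \ref{L_aligned}(ii) has the following consequence, which will be used without further mention. \emph{Any two such solutions are positive multiples of each other up to a relative error $C\delta$ at every index.} Thus the quotients $|\xi_m|/|\xi_{m'}|$ are determined by the path up to a factor $2$, and $G/W$ is determined up to an error $C\delta$. This remains true when the path is made part of a longer one. On an orbit segment one such solution is $\xi_m=w_m\nu_{q_m}$, for which $G$ and $W$ are the numbers $G_n$ and $W_n$ of Section \ref{S3}.

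By Theorem \ref{T_Conley}(iv), any two points of $B$, or of $\cS$, are joined by a path of length at most $K$, called a connection. We write $\zeta*\zeta'$ for the concatenation of two paths with a connection inserted. The next lemma provides paths on which $W$ is large although every single term is bounded.

\begin{lemma}\label{L_slow}
Suppose that $-\cS$ does not have positive drift. Let $\underline w$ and $\overline w$ be the infimum and the supremum of $w(mT,q)$ over $m\ge0$ and $q\in\cS$.

(i) If $\underline w>0$ or $\overline w=\infty$, then for every $N$ there is a path in $\cS$ whose positive $j$-aligned solutions satisfy
\[
\max\nolimits_m|\xi_m|\le K|\xi_n|,\qquad W\ge N|\xi_n|,\qquad G\ge-C\delta W .
\]

(ii) If $\overline w<\infty$ or $\underline w=0$, the same holds with $\xi_0$ in place of $\xi_n$.
\end{lemma}

\begin{proof}
By (\ref{neg}) for $-\cS$, for every $\eta>0$ there is an orbit segment in $\cS$ with $G_n\ge-\eta W_n$ and $w_0+w_n\le\eta W_n$. These segments prove (i) if $\underline w>0$ and (ii) if $\overline w<\infty$. It remains to prove both assertions when $\underline w=0$ and $\overline w=\infty$.

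Fix $q_*\in\cS$. Closing suitable orbit segments by connections, we get loops $\pi_+$ and $\pi_-$ at $q_*$ along which the norm of every $j$-aligned solution is multiplied by at least $2$ and at most $\frac12$, respectively. Close also one of the segments from the first paragraph to a loop $\zeta$ at $q_*$, and consider
\[
\Lambda_+=\pi_+^M\zeta,\qquad\Lambda_-=\zeta\,\pi_-^M ,
\]
read from left to right. The norms decay geometrically away from $\zeta$. So the steps outside the orbit segment contribute at most $K\eta W$ to $W$, uniformly in $M$. Fix $\eta$, depending only on $\delta$, so small that $G\ge-C\delta W$ on both loops. Then fix $M$ so large that the norm increases along $\Lambda_+$ and decreases along $\Lambda_-$.

Now concatenate copies of these two loops. Append $\Lambda_-$ if the elements of $Y_j$ for the path constructed so far satisfy $|\xi_n|\ge|\xi_0|$, and append $\Lambda_+$ otherwise. Let $\xi$ be $j$-aligned along the final path. At the end of a loop where $|\xi_m|>2|\xi_0|$ the next loop is $\Lambda_-$, and where $|\xi_m|<\frac12|\xi_0|$ it is $\Lambda_+$. Hence $K^{-1}\le|\xi_m|/|\xi_0|\le K$ for all $m$, however many loops are used. The inequality $G\ge-C\delta W$ is additive. Taking sufficiently many loops proves (i) and (ii).
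\end{proof}

At least one of the two cases of Lemma \ref{L_slow} always applies. We use them to solve the connection problem in a single neutral line.

\begin{lemma}\label{L_balanced}
For $j\in I_k$ and $\eta\in(0,1)$ there is a path $\zeta_j$ whose $j$-aligned solutions satisfy the following.

(a) If $\cV_j$ is not a drift line, then $|G|\le C\delta W$ and $|\xi_0|+|\xi_n|\le\eta W$.

(b) If $j=j_k$, then $|G-\xi_n(x')|\le C\delta W$, $|\xi_0|\le\eta|\xi_n|$, and $\max_m|\xi_m|\le C|\xi_n|$. The path ends at $b'$ with an orbit segment of length at least $1/\eta$.

(c) If $j=j_{k+1}$, then $|G+\xi_0(x)|\le C\delta W$, $|\xi_n|\le\eta|\xi_0|$, and $\max_m|\xi_m|\le C|\xi_0|$. The path begins at $b$ with an orbit segment of length at least $1/\eta$.
\end{lemma}

\begin{proof}
(b) Put $D=G-\xi_n(x')$. Let $\zeta$ be the orbit segment of length $t$ in $\cS_j$ which ends over $b'$. For the solution along it with $\xi_n=\nu^j_{b'}$, the number $D$ tends to $\nu^j_{b'}(e_j^-(b')-x')\le0$ as $t\to\infty$, by Theorem \ref{T_main}(ii). Hence $D\le C\delta W$ on $\zeta$ for large $t$ and all positive $j$-aligned solutions. The same theorem gives $w^j(-tT,b')\to0$, so $\overline w=\infty$. By Lemma \ref{L_sign}, Lemma \ref{L_slow}(i) applies to $\cS_j$ and yields a path $\zeta'$.

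Take a positive $j$-aligned solution along $\zeta'*\zeta$, and let $u$ be its norm at the first point of $\zeta$. All earlier norms are at most $Ku$, and $u/|\xi_n|\to0$ for $t\to\infty$. Consider $D$ and $W$ on the final subpaths containing $\zeta$. On the shortest one, $D\le C\delta W$. On the longest one, $D\ge-C\delta W$ if $N$ is large, depending on $t$, since then the contribution of $\zeta'$ dominates. Each additional step changes $D$ by at most $CKu$, which is less than $\delta W$ for large $t$. Hence the shortest of these subpaths with $D\ge-C\delta W$ satisfies $|D|\le C\delta W$. For large $t$ it has the other properties as well, since $w^j(mT,b')$ is bounded for $m\le0$.

(c) Put $D=G+\xi_0(x)$. On orbit segments starting over $b$, with $\xi_0=\nu_b^j$, this number tends to $\nu_b^j(x-e_j^+(b))\le0$. Now $\underline w=0$. Attach the path from Lemma \ref{L_slow}(ii) on the right, and cut as in (b).

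(a) Let $\cS$ be a component of $\Sp\cV_j$. Neither $\cS$ nor $-\cS$ has positive drift. Put $D=G$, and let $\zeta$ be an orbit segment in $\cS$ satisfying (\ref{neg}) with a very small $\eta'$ in place of $\eta$. Then $D\le C\delta W$ on $\zeta$, and the norms at both ends are at most $2\eta'W$. Attach a path from Lemma \ref{L_slow}, on the left in case (i) or on the right in case (ii). The norms on the attached part are at most $K\eta'W$. Cut as in (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T_lines}]
Put $j^-=\min I_k$ and $j^+=\max I_k$.

\textbf{Step 1: Separating loops.} Let $j^-\le j<j^+$. Denote by $a_j$ and $a_{j+1}\ge4^na_j$ the expansions of $\varphi(nT,\cdot)$ on $\cV_j$ and $\cV_{j+1}$. Each of them takes the value $1$, by Lemma \ref{L_central}(i). Since $B$ is connected, there is a point with $a_ja_{j+1}=1$, and there $a_j\le2^{-n}$ and $a_{j+1}\ge2^n$. For large $n$, close its orbit segment by a connection. This gives a loop $\pi_j$ along which the norms of $j$-aligned solutions are multiplied by at least $2$, and those of $(j+1)$-aligned solutions by at most $\frac12$. By Lemma \ref{L_aligned}(iii), the first statement extends to all indices $i\le j$ and the second to all $i>j$.

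\textbf{Step 2: The path in the base.} By Theorem \ref{T_main}(ii) there is an integer $t$ with $2^{-t}\le\delta$ and
\begin{equation}\label{ends}
\begin{aligned}
\|P_i(x'-\psi(tT,\theta_{-tT}b',0))\|&\le\delta\quad\text{for }i<j^-,\\
\|P_i(x-\psi(-tT,\theta_{tT}b,0))\|&\le\delta\quad\text{for }i>j^+.
\end{aligned}
\end{equation}
Let $\iota$ and $\iota'$ be the orbit segments of length $t$ beginning at $b$ and ending at $b'$, respectively. For $\eta<1/t$ consider
\[
\zeta=\iota*\zeta_{j^+}*\pi_{j^+-1}^N*\zeta_{j^+-1}*\dots*\pi_{j^-}^N*\zeta_{j^-}*\iota' .
\]
Here $\iota$ and its connection are omitted if $k<s$, and $\iota'$ and its connection are omitted if $k\ge1$. In all cases $\zeta=(b_0,\dots,b_n)$ leads from $b$ to $b'$, and its first and last $t$ steps have no jumps. We claim that, for suitable $\eta$ and $N$, every adjoint solution along $\zeta$ satisfies
\begin{equation}\label{dual}
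|\xi_n(x')-\xi_0(x)-G(\xi)|\le C\delta\,W(\xi).
\end{equation}
By Lemma \ref{L_aligned}(i) it suffices to consider $j$-aligned solutions, $j=1,\dots,\ell$.

\textbf{Step 3: The indices $j\in I_k$.} Let $u$ be the norm of $\xi$ at the first point of $\zeta_j$. The sum of all earlier norms is at most $Ku$ if $N$ is large, depending on $\eta$. This is clear for $j=j^+$. For $j<j^+$, the norms decay geometrically as we go back through $\pi_j^N$, and they reach a value of at most $K2^{-N}u$. What precedes consists of powers of loops $\pi_i$, $i>j$, through which the decay continues, and of pieces whose total length is independent of $N$. Its contribution is less than $u$ for large $N$.

In the same way, the sum of the norms after $\zeta_j$ is at most $K$ times the norm at its last point. Fix $\eta\le\delta/K$ and then $N$. By Lemma \ref{L_balanced}, the indices outside $\zeta_j$ contribute at most $C\delta W$ to the left side of (\ref{dual}), and so does $\zeta_j$. Moreover, if $k\ge1$, then $j^-=j_k$, and every $j^-$-aligned solution satisfies $|\xi_m|\le C|\xi_n|$ along all of $\zeta$.

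\textbf{Step 4: The other indices.} Let $j<j^-$. Lemma \ref{L_aligned}(iii) gives $|\xi_m|\le C2^{m-n}|\xi_n|$ for all $m$. For $k=0$ this holds because $j<\min I$, and for $k\ge1$ it follows by comparison with a $j^-$-aligned solution. So the terms with $m\le n-t$ contribute at most $C\delta W$ to (\ref{dual}). In the remaining terms replace $\xi_m$ by $\xi_m\circ P_j(b_m)$, which causes an error of at most $C\delta W$. They then add up to $\xi_n(P_j(x'-\psi(tT,\theta_{-tT}b',0)))$, and (\ref{ends}) proves (\ref{dual}). The case $j>j^+$ is the same with the two ends of $\zeta$ interchanged.

\textbf{Step 5: The jumps.} By (\ref{dual}) and the Hahn--Banach theorem there are vectors $y_1,\dots,y_n\in H$ with $\|y_m\|\le C\delta$ such that
\[
\xi_n(x')-\xi_0(x)-G(\xi)=\sum_{m=1}^n\xi_m(y_m)
\]
for all adjoint solutions. Define $x_0=x$ and $x_m=\psi(T,b_{m-1},x_{m-1})+y_m$. Then $\xi_n(x_n)=\xi_n(x')$ for every linear form $\xi_n$, so $x_n=x'$. Since $T$ is arbitrarily large and $C$ does not depend on $\delta$, the set $\cN_k$ is chain transitive. It is maximal by (\ref{lip}) and Theorem \ref{T_main}.
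\end{proof}

\section{Control systems and examples}\label{S7}

In this section the results are applied to affine control systems with bounded control range.

\subsection{Affine control systems}

Consider on $\R^d$ the system
\begin{equation}\label{control}
\dot x=A(u(t))x+f(u(t)),\qquad u\in\cU,
\end{equation}
where $A(u)$ and $f(u)$ are affine functions of $u$. The set $\cU$ consists of the measurable controls with values in a fixed compact convex neighborhood of the origin. With the weak$^*$ topology and the shift it is compact and chain transitive, and (\ref{control}) defines an affine flow on $\cU\times\R^d$; cf.\ \cite[Chapter 4]{CK00}.

A chain control set is a maximal nonvoid set any two points of which are joined by controlled $(\varepsilon,T)$-chains for all $\varepsilon,T>0$. In such a chain every piece may use its own control. Projection to the state space is a bijection from the chain recurrent components of the control flow onto the chain control sets; cf.\ \cite[Theorem 4.3.11]{CK00} and \cite[Theorem 2.15]{CSV}. The proof of this correspondence also applies to the restriction of the system on the sphere to the invariant closed hemisphere. Theorems \ref{T_main} and \ref{T_lines} therefore give the following.

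\begin{corollary}\label{C_control}
Let the control flow of (\ref{control}) have $s$ drift lines. Then exactly $s+1$ chain control sets of the system on the closed hemisphere lie over the central chain control set in projective space. If all neutral bundles are one dimensional, the chain control sets in $\R^d$ are the projections of the nonvoid sets $\cN_k$.
\end{corollary}

Without any assumption on dimensions, drift is the only obstruction besides the spectrum to controllability under small perturbations.

\begin{corollary}
The following are equivalent.

(a) For every $\varepsilon>0$ the system $\dot x=(A(u)+\Delta A)x+f(u)+\Delta f$, with $u\in\cU$ and additional measurable controls $\|\Delta A(t)\|,\|\Delta f(t)\|\le\varepsilon$, is controllable on $\R^d$.

(b) All Selgrade bundles of the homogeneous part are neutral, and none of them is a drift line.
\end{corollary}

\begin{proof}
By Theorem \ref{T_main}, (b) holds if and only if $X$ is chain transitive. In this case $\cN_0=\cU\times\R^d$, and (a) follows from Theorem \ref{T_rel} and Lemma \ref{L_absorb}.

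Conversely, assume (a) and fix $T$. Any two states are joined by a perturbed trajectory of duration at least $T$, since closed trajectories can be inserted. Cut it into pieces with durations in $[T,2T]$. By Gronwall's lemma and (\ref{lip}), this gives a controlled chain on the hemisphere with jumps $O(\varepsilon)$. Thus the closed hemisphere is a chain control set, and $X$ is chain transitive.
\end{proof}

\subsection{Examples}

The first example shows that every number of chain control sets from $1$ to $d+1$ occurs with one dimensional neutral bundles.

\begin{example}
Let $\lambda_1<\dots<\lambda_d$ and consider
\[
\dot x_j=(\lambda_j+u_1)x_j+a_j+u_2c_j,\qquad j=1,\dots,d,\qquad|u_1|,|u_2|\le1 .
\]
The Selgrade bundles are given by the coordinate axes, and $I=\{j\mid|\lambda_j|\le1\}$. For the positive $j$-th axis, $G(t)=\int_0^tw(\tau)(a_j+u_2(\tau)c_j)\,d\tau$. So a neutral axis is a drift line if $|a_j|>|c_j|$. Otherwise a constant control gives $w\equiv1$ and $G\equiv0$, and it is not. By Theorem \ref{T_main}(iii), $\cN_0$ is void exactly when there is a drift line with $\lambda_j=-1$, and $\cN_s$ is void exactly when there is one with $\lambda_j=1$. Hence the number of chain control sets in $\R^d$ is
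\[
1+\#\{j\mid|\lambda_j|<1\text{ and }|a_j|>|c_j|\}.
\]
\end{example}

In the next example the Selgrade bundles depend on the control. Control sets of similar systems are studied in \cite{CRS}.

\begin{example}
Consider $\ddot y+3\dot y+(1+u)y=c$ with $|u|\le\rho$, where $0<\rho<5/4$. With $x_1=y$ and $x_2=\dot y+\frac32y$ this becomes
\[
\dot x_1=-\tfrac32x_1+x_2,\qquad\dot x_2=(\tfrac54-u)x_1-\tfrac32x_2+c .
\]
For the homogeneous part the slope $p=x_2/x_1$ satisfies $\dot p=\frac54-u-p^2$, and $\dot x_1=(p-\frac32)x_1$. Hence there are two Selgrade line bundles. The slopes $p_2$ of $\cV_2$ lie in $J=[\sqrt{5/4-\rho},\sqrt{5/4+\rho}]$, and the slopes $p_1$ of $\cV_1$ lie in $-J$. The end points are attained for constant controls. So $\cV_1$ is contracting, and $\cV_2$ is neutral exactly for $\rho\ge1$.

The component of $(0,c)$ in $\cV_2$ is $\frac{c}{p_2-p_1}(1,p_2)$. Thus, for $\rho\ge1$, the bundle $\cV_2$ is a drift line if and only if $c\ne0$. In this case $\cN_1$ is nonvoid, and $\cN_0$ is nonvoid exactly for $\rho>1$. By Corollary \ref{C_control} there are exactly two chain control sets in $\R^2$ if $\rho>1$ and $c\ne0$, and there is exactly one in all other cases.
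\end{example}

Finally, the hypotheses in Theorems \ref{T_generic} and \ref{T_lines} cannot simply be omitted.

\begin{example}\label{E_sharp}
Consider $\dot x_1=1$, $\dot x_2=0$ over any base. The only Selgrade bundle is neutral and two dimensional. Hence $s=0$, the hemisphere bundle is chain transitive, and $\cN_0=B\times\R^2$. For the usual metric there is no chain recurrent point, since $x_1$ increases along every $(\varepsilon,T)$-chain with $\varepsilon<T$. Relative chains return by moving far away from the origin and then going around it.
\end{example}

\end{document}
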